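# Optimal use of elicited correlations under exact domination of the sample correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expert knowledge improves the estimation of a correlation network when the expert is right, and can damage it otherwise. This paper determines how much of the improvement can be kept by an estimator that is never worse than the sample correlation matrix, at the actual sample size and for every covariance matrix. We consider $n$ Gaussian observations of $K\ge16$ variables, squared Frobenius loss, and an elicited correlation matrix $P$ with eigenvalues bounded away from zero. As $n\to\infty$, the smallest risk attainable at $P$ is the value of an explicit normal-means problem, uniformly in $K$, including $K\gg n$. Asymptotically, all of the risk at $P$ can be removed if and only if the largest eigenvalue of $P$ is $o(K)$. For a common correlation level, the fraction that must remain is given exactly by a one-dimensional problem of Bickel. When $K$ is at least proportional to $n$, we also show that any Bayes estimator can be made to dominate, at negligible cost on such matrices without a dominant factor, by holding out a small fraction of the data.

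## 1 Introduction

Functional connectivity networks are commonly estimated by the correlation matrix of regional fMRI signals. The number of regions is often comparable to the number of observations, or larger (Chevaux et al., 2026), so prior information matters. Jiang et al. (2026) show how to encode an expert's correlation matrix in Inverse-Wishart and Shrinkage Inverse-Wishart priors. They suggest that the resulting estimators typically dominate the sample correlation in mean squared error. Taken literally this fails (Section 2.2), but it raises a basic question: how far can one rely on the expert while remaining certain to do no harm?

Two lines of work bear on this question. The first concerns a normal mean. After James and Stein (1961), Berger (1976) constructed dominating estimators for an arbitrary known covariance. Using prior information under a bound on the maximum risk goes back to Hodges and Lehmann (1952). Berger (1982) connected it to the Stein effect, Bickel (1983) studied the problem of doing well at one point, and Brown and Low (1996) gave general lower bounds.

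The second line concerns covariance matrices. Finite-sample domination results, such as those of Efron and Morris (1976) and Haff (1980), exploit Wishart identities that do not survive division by the sample standard deviations. For correlation matrices, Lin and Perlman (1985) studied James–Stein shrinkage by simulation, and Schäfer and Strimmer (2005) adapted the data-driven weights of Ledoit and Wolf (2004). Nonlinear shrinkage has asymptotic optimality guarantees (see, e.g., Karamikabir and Arashi, 2026). These works do not determine what can be gained under exact domination. The constraint is delicate because the sample correlation matrix becomes arbitrarily accurate near rank-one matrices, where no fixed approximation error can be tolerated.

Our first contribution is to show that this global, finite-sample constraint costs asymptotically no more than its local Gaussian version. This gives the exact limiting value of an elicited matrix. Our second contribution is a construction that makes a general Bayes estimator dominate in high dimension.

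**Organization.** Section 2 formulates the problem. Section 3 treats an elicited matrix and Section 4 general priors. Section 5 describes the construction. Proofs are in Appendix A.

**Notations.** $R(\Sigma)$ is the correlation matrix induced by $\Sigma\succ0$. We write $|\cdot|$ for the Euclidean, Frobenius or Hilbert–Schmidt norm, $\|\cdot\|$ for the operator norm, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and $\circ$ for the entrywise product. $\mathcal H$ is the space of symmetric matrices with zero diagonal, and $\operatorname{off}(M)$ is $M$ with its diagonal set to zero. For a fixed $\tau\in(0,1]$, $\mathcal P_\tau$ is the set of correlation matrices $P\succeq\tau I$ of all sizes $K\ge16$. Positive constants $c,C$ depend at most on $\tau$ and may change from line to line.

## 2 Elicitation under a domination constraint

### 2.1 Connectivity model

Let $x_1,\dots,x_n$ be iid $\mathcal N(0,\Sigma)$ in $\mathbb R^K$. Put $R=R(\Sigma)$, $S=\sum_a x_ax_a^\top$ and $\hat R=R(S)$. An estimator $\delta$ takes values in $I+\mathcal H$, and its normalized risk is
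$$\mathcal R(\delta,\Sigma)=\frac n{K^2}\,\mathbb E|\delta-R|^2 .$$
We say that $\delta$ *dominates* if $\mathcal R(\delta,\Sigma)\le\mathcal R(\hat R,\Sigma)$ for every $\Sigma\succ0$. It *strictly dominates* if the inequality is strict for every $\Sigma$. Projection onto the convex set of correlation matrices cannot increase the loss, so all estimators below can be taken to be valid correlation matrices.

### 2.2 The value of an elicited matrix

With the empirical Bayes scaling of Jiang et al. (2026), the leading term of the Inverse-Wishart posterior mean is $wP+(1-w)\hat R$, where $P\succ0$ is elicited and $w\in(0,1)$ is constant. This estimator never dominates. As $R\to\mathbf 1\mathbf 1^\top$, the mean squared error of $\hat R$ tends to zero, while its own tends to $w^2|P-\mathbf 1\mathbf 1^\top|^2>0$. We therefore optimize over all estimators.

**Definition 2.1.** The best risk at $P$ compatible with domination is
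$$V_n(P)=\inf\{\mathcal R(\delta,P):\ \delta\text{ dominates}\}.$$

### 2.3 A Gaussian benchmark

For $x\sim\mathcal N(0,R)$, define the centered random element $\Xi$ of $\mathcal H$ by
$$\Xi_{ij}=K^{-1}\{x_ix_j-R_{ij}(x_i^2+x_j^2)/2\},$$
and let $\Gamma_R$ be its covariance operator. This is the classical asymptotic covariance of $\sqrt n(\hat R-R)/K$. Its trace is $K^{-2}\sum_{i\ne j}(1-R_{ij}^2)^2\le1$.

**Definition 2.2.** For one observation $y\sim\mathcal N(u,\Gamma)$ with $\Gamma$ known, let
$$B(\Gamma)=\inf\Big\{\mathbb E_0|d(y)|^2:\ \sup_u\mathbb E_u|d(y)-u|^2\le\operatorname{tr}\Gamma\Big\}.$$

Thus $B(\Gamma)$ is the smallest risk at the origin among minimax estimators of a normal mean.

## 3 Optimal use of an elicited correlation matrix

**Theorem 1.** For every $\tau\in(0,1]$,
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P_\tau}\big|V_n(P)-B(\Gamma_P)\big|=0 .$$
The same holds if the infimum defining $V_n$ is restricted to strictly dominating functions of $\hat R$.

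See Appendix A.5 for the proof. The supremum runs over all $K\ge16$, so no relation between $K$ and $n$ is needed. The theorem applies even when $\hat R$ has rank much smaller than $K$ and is far from Gaussian. The next result identifies the beliefs that can be exploited in full.

**Corollary 2.** Let $n\to\infty$ and $P=P_n\in\mathcal P_\tau$. Then:

1. $\limsup V_n(P)/\mathcal R(\hat R,P)\le1-c$.
2. $V_n(P)/\mathcal R(\hat R,P)\to0$ if and only if $\|P\|/K\to0$.

**A special case: a global correlation level.** The prior used in the application of Jiang et al. (2026) has $P=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. For $y\sim\mathcal N(u,1)$ and $s\ge1$, consider the problem of Bickel (1983),
$$b(s)=\inf\Big\{\mathbb E_0d(y)^2:\ \sup_u\mathbb E_u(d(y)-u)^2\le s\Big\}.$$

**Corollary 3.** Fix $\rho\in(0,1)$ and put $s=(1+\rho)^2/(2\rho^2)$. If $n,K\to\infty$ at arbitrary rates, then
$$\frac{V_n(P)}{\mathcal R(\hat R,P)}\longrightarrow\frac{b(s)}s,\qquad e^{-4s}\le\frac{b(s)}s\le\frac{4e^{-(s-1)/2}}{\sqrt{2\pi}\,s\,(s-1)^{3/2}} .$$

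The limit is positive but can be very small. For the levels $\rho=0.3$ and $\rho=0.5$ used in that application, it is below $1.1\times10^{-4}$ and $10^{-2}$ respectively. In the limit, more than 99% of the error can be removed when the expert is right, with no increase in risk when the expert is wrong. Both corollaries are proved in Appendix A.6.

## 4 General priors in high dimension

A prior usually favors a whole family of matrices. When $K$ is at least proportional to $n$, its benefit can be kept simultaneously at all matrices in $\mathcal P_\tau$ that have no dominant factor.

**Theorem 4.** For all $\tau,\eta\in(0,1)$ there are $\beta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $K\ge\eta n$, and let $\delta_0$ be any estimator computed from the first $\lfloor(1-\eta)n\rfloor$ observations. Then there is a strictly dominating $\delta$ such that
$$\mathcal R(\delta,\Sigma)\le\mathcal R(\delta_0,\Sigma)+\eta\qquad\text{whenever }\tau I\preceq R\preceq\beta^2KI .$$

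The proof is in Appendix A.7. For small $\beta$ and large $n$, the risk of $\hat R$ on this class is close to one, so $\eta$ is a relative cost. One may take for $\delta_0$ the posterior mean under an Inverse-Wishart prior, a Shrinkage Inverse-Wishart prior (Berger, Sun and Song, 2020), or their mixture. Taking $\delta_0\equiv P$ in Corollary 3 shows that the upper bound on $\|R\|$ cannot be dropped.

## 5 Construction of dominating estimators

The construction first builds a small but exact gain in risk. It then uses this gain to absorb the approximation errors of a more aggressive estimator.

### 5.1 A closed-form estimator

**Theorem 5.** Let $K\ge16$ and $n\ge2K+6$. Put $Q=\operatorname{tr}\hat R^{-2}-K+3$ and $\kappa=K(K-15)/(n-K+3)$. For $a>0$, the estimator
$$\delta_a=\hat R+\frac aQ\operatorname{off}(\hat R^{-1})$$
satisfies, for every $\Sigma\succ0$,
$$\mathbb E|\delta_a-R|^2\le\mathbb E|\hat R-R|^2-a(2\kappa-a)\,\mathbb E\,Q^{-1}.$$

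In particular, $\delta_a$ strictly dominates for $0<a<2\kappa$. This covers the sizes $n=219$ and $K\in\{20,51\}$ of the data in Jiang et al. (2026).

### 5.2 From approximate to exact domination

Put $\xi=\sqrt n(\hat R-R)/K$. Any estimator can be written as $\delta=\hat R+Kh/\sqrt n$ for an $\mathcal H$-valued statistic $h$, which we call its *correction*. Then
$$\mathcal R(\delta,\Sigma)-\mathcal R(\hat R,\Sigma)=\mathbb E\,\ell(h),\qquad\ell(h)=|h|^2+2\langle h,\xi\rangle .$$
The function $\ell$ is convex, $\ell(0)=0$, and $\ell\ge-|\xi|^2$. Given $P$, we use the local coordinates
$$\theta=\sqrt n(R-P)/K,\qquad Y=\sqrt n(\hat R-P)/K=\theta+\xi,\qquad\langle\theta\rangle=1+|\theta|.$$

Our gains vanish near some singular matrices, and the following statistic keeps track of this. Let $k=\min(K,\lfloor(n-6)/2\rfloor)$. For a set $J$ of $k$ variables, with principal submatrix $\hat R_J$, put
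$$g_J=\min\{1,(49\lambda_{\min}(\hat R_J)/\tau)^2\}.$$
Let $g$ be the average of $g_J$ over all such sets, and let $\bar g=\mathbb Eg>0$.

**Proposition 6.** Let $K\ge16$, $n\ge128$ and $P\in\mathcal P_\tau$. There are corrections $h_*$ and $h_P$, both functions of $\hat R$, such that for every $\Sigma$
$$\mathbb E\ell(h_*)\le-c\,\bar g\min(1,K/n),\qquad\mathbb E\ell(h_P)\le-c\,\bar g\,\langle\theta\rangle^{-2}.$$

These gains turn approximate domination near $P$ into exact domination everywhere.

**Proposition 7.** For all $\tau,\eta$ there are $A,\varepsilon,n_0>0$ with the following property. Let $n\ge n_0$ and $P\in\mathcal P_\tau$. Suppose that $\mathcal R(\delta_0,\Sigma)\le\mathcal R(\hat R,\Sigma)+\varepsilon$ whenever $|\theta|\le A$. Then there is a strictly dominating $\delta$ with $\mathcal R(\delta,P)\le\mathcal R(\delta_0,P)+\eta$. If $\delta_0$ is a function of $\hat R$, so is $\delta$.

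The constants depend neither on $K$ nor on $\delta_0$. The results of this section are proved in Appendices A.2–A.4.

## 6 Conclusion and perspectives

Shrinkage with a constant weight does not dominate the sample correlation matrix, but domination is compatible with heavy reliance on prior information. Its asymptotic cost at an elicited matrix is that of a normal-means problem, and it vanishes exactly when the matrix has no eigenvalue of order $K$.

Several questions remain. Theorem 1 does not cover $K<16$ or elicited matrices whose smallest eigenvalue tends to zero. Apart from Theorem 5, the constants are not optimized, and we make no claim about the size of the gains at moderate $n$. It would also be useful to know whether the optimum can be reached by the posterior mean of a tractable hierarchical prior.

## A Proofs

The law of $\hat R$ depends on $\Sigma$ only through $R$. We take $\Sigma=R$ whenever only functions of $\hat R$ are involved.

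### A.1 Two preliminary lemmas

For symmetric $E$, put $M=R^{1/2}ER^{1/2}$ and $\Lambda=\operatorname{diag}(M)$, and define
$$\mathcal J_R(E)=M-(\Lambda R+R\Lambda)/2 .$$
This is the derivative of the correlation map at $R$ in the direction $M$. Since $K\Xi=\mathcal J_R(zz^\top-I)$ with $z$ standard normal, we have $\Gamma_R=2K^{-2}\mathcal J_R\mathcal J_R^*$.

**Lemma 8.** The following bounds hold uniformly in $n$, $K$ and $R$.

1. $\xi=L+\zeta$, where $L=n^{-1/2}\sum_a\Xi_a$ with iid copies $\Xi_a$ of $\Xi$, and $\|\Xi\|_p+\|\xi\|_p+\sqrt n\|\zeta\|_p\le C_p$ for every $p\ge2$. In particular, $\mathcal R(\hat R,\Sigma)=\operatorname{tr}\Gamma_R+O(n^{-1/2})$.
2. $|\Gamma_R-\Gamma_P|+|\operatorname{tr}(\Gamma_R-\Gamma_P)|\le C|R-P|/K=C|\theta|/\sqrt n$.
3. $K^2\|\Gamma_R\|\le8\|R\|^2$. For $P\in\mathcal P_\tau$, we have $K^2\Gamma_P\succeq2\tau^2$ and $K^2\|\Gamma_P\|\ge\tau^2\|P\|^2/2$.

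*Proof.* (1) Let $m$ be the deviation of $(S_{ii},S_{jj},S_{ij})/n$ from its mean. Then $|\hat R_{ij}-R_{ij}|\le C|m|$, and the error of the linear approximation is at most $C|m|^2$. This follows from Taylor's formula when $|m|\le1/2$, and from $|\hat R_{ij}|\le1$ otherwise. Now use $\|m\|_p\le C_p/\sqrt n$ and Minkowski's inequality.

(2) Each entry $K^2\operatorname{Cov}(\Xi_{ij},\Xi_{i'j'})$ is a fixed polynomial in the correlations among the four indices. Sum the resulting Lipschitz bounds, using Cauchy–Schwarz for the trace.

(3) We have $\Lambda_{ii}=\langle E,v_iv_i^\top\rangle$, where $v_i=R^{1/2}e_i$. The Gram matrix of the $v_iv_i^\top$ is $R\circ R$, whose norm is at most $\|R\|$. Thus $|\Lambda|^2\le\|R\||E|^2$. Since $(R^2)_{ii}\le\|R\|$, we get $|\Lambda R|\le\|R\||E|$, and so $\|\mathcal J_R\|\le2\|R\|$.

For $U\in\mathcal H$ and $\tilde U=U-\operatorname{diag}(UP)$,
$$K^2\langle U,\Gamma_PU\rangle=2\operatorname{tr}\{(\tilde UP)^2\}\ge2\tau^2|U|^2 .$$
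This also gives the last claim when $\lambda=\|P\|\le2$. Otherwise, let $v$ be a top unit eigenvector of $P$. From $1\ge\lambda v_i^2+\tau(1-v_i^2)$ and $v_i^2\le1/2$ we obtain $\lambda v_i^2\le1-\tau/2$. Hence $v^\top\mathcal J_P(vv^\top)v=\lambda(1-\sum_i\lambda v_i^4)\ge\lambda\tau/2$. ∎

**Lemma 9.** For $n\ge128$ and every correction $h$,
$$\mathbb E\ell(gh)\le\bar g\,\{\mathbb E\ell(h)+12n^{-1/2}\|\ell(h)\|_2\}.\tag{1}$$
If $R\succeq\tau I$, then also
$$\mathbb E\ell(gh)\le\mathbb E\ell(h)+Ce^{-cn}.\tag{2}$$

*Proof.* The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}F\le\mathbb E\langle(\nabla^2W)^{-1}\nabla F,\nabla F\rangle$ under a density $e^{-W}$ on a convex domain with $\nabla^2W\succ0$. For the Wishart matrix $S_J$, the Hessian of $W$ in the direction $S_J^{1/2}ES_J^{1/2}$ equals $(n-k-1)|E|^2/2\ge n|E|^2/4$. Moreover,
$$\lambda_{\min}(\hat R_J)=\min_{v\neq0}\frac{v^\top S_Jv}{\sum_{i\in J}v_i^2S_{ii}}.\tag{3}$$
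In that direction, the numerator and denominator both have logarithmic derivative at most $|E|$ in absolute value. The derivative of $g_J$ is therefore at most $4g_J|E|$ in absolute value, and $\operatorname{Var}g_J\le64\,\mathbb Eg_J^2/n$.

For $n\ge128$, it follows that $g_J$ has standard deviation at most $12\,\mathbb Eg_J/\sqrt n$. By the triangle inequality, $g$ has standard deviation at most $12\bar g/\sqrt n$. Now (1) follows from $\ell(gh)\le g\ell(h)$ and Cauchy–Schwarz.

With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ (Davidson and Szarek, 2001). Taking $t=\sqrt n/25$ gives $R_J/16\preceq S_J/n\preceq49R_J/16$. If $R\succeq\tau I$, then (3) gives $g_J=1$ on this event. So $\mathbb E(1-g)\le2e^{-cn}$, and (2) follows from $g\ell(h)\le\ell(h)+(1-g)|\xi|^2$. ∎

### A.2 Theorem 5

Write $r=\hat R$, $\Omega=r^{-1}$, $\varphi=1/Q$, $T=\operatorname{tr}(\Omega R)$ and $d_i=\sqrt{S_{ii}}$. The eigenvalues $\lambda_j$ of $r$ sum to $K$, so
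$$Q=3+\sum_j(\lambda_j^{-2}+2\lambda_j-3),$$
and every summand is nonnegative. Hence
$$Q\ge\|\Omega\|^2,\qquad Q\ge2\|r\|.\tag{4}$$
Since $\Omega_{ii}\ge1$, we also have $|\operatorname{off}\Omega|^2\le Q$. Finally, $\langle\operatorname{off}\Omega,R-r\rangle=T-K$. It therefore suffices to show
$$\mathbb E\varphi(T-K)\ge\kappa\,\mathbb E\varphi.\tag{5}$$

**Step 1: integration by parts in $r$.** The joint density of $(r,d)$ is proportional to
$$(\det r)^{(n-K-1)/2}\prod_id_i^{n-1}\exp\{-d^\top(R^{-1}\circ r)d/2\}.$$
Scaling $d$ shows that $\mathbb E[d^\top(R^{-1}\circ r)d\mid r]=nK$.

We integrate by parts along the vector field $R-r$, whose divergence is $-K(K-1)/2$. By (4), $\varphi$ and its derivative are bounded. The density vanishes on the boundary, so there is no boundary term. We obtain
$$(n-K-1)\mathbb E\varphi(T-K)=K(K-1)\mathbb E\varphi-2\mathbb E\,D\varphi[R-r]+\mathbb E\varphi\{d^\top(R^{-1}\circ R)d-nK\}.$$
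By (4), $D\varphi[R-r]=2\varphi^2\{\operatorname{tr}(\Omega^3R)-\operatorname{tr}\Omega^2\}\le2\varphi T$. Fiedler's (1961) inequality states that $R^{-1}\circ R\succeq I$. Therefore
$$(n-K+3)\mathbb E\varphi(T-K)\ge K(K-5)\mathbb E\varphi+\mathbb E\varphi(|d|^2-nK).\tag{6}$$

**Step 2: eliminating the scales.** Let $X_i\in\mathbb R^n$ hold the observations of variable $i$, and put $y_i=1/d_i$. Gaussian integration by parts reads
$$\mathbb E\langle X_i,F\rangle=\sum_jR_{ij}\,\mathbb E\operatorname{div}_{X_j}F .$$
Apply it to $F=\varphi X_i/d_i^2$, whose derivatives are $O(|y|^2)$ and hence integrable. Summing over $i$ gives
$$K\mathbb E\varphi=(n-2)\mathbb E\varphi|y|^2-\mathbb E\varphi\,\dot Q/Q,\tag{7}$$
where the dot denotes the derivative along $\dot X_j=\sum_iR_{ij}X_i/d_i^2$.

Put $M=(y_iR_{ij}y_j)_{ij}\succeq0$ and $\Lambda=\operatorname{diag}(rM)$. Then $\dot r=rM+Mr-\Lambda r-r\Lambda$. Using $\operatorname{tr}\Lambda=\operatorname{tr}(rM)$, we find
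$$\dot Q=4\operatorname{tr}\{(r-\Omega^2)M\}+4Q\sum_iw_i\Lambda_{ii},\qquad w_i=\frac{(\Omega^2)_{ii}-1}Q .$$
Here $w_i\ge0$ and $\sum_iw_i\le1$. By (4), the first term is at most $4\|r\|\operatorname{tr}M\le2Q|y|^2$. Also $\Lambda_{ii}\le y_i\sum_jy_j\le(Ky_i^2+|y|^2)/2$. With $N=n-6$ and $N_i=N-2Kw_i\in[0,N]$, equation (7) gives
$$\mathbb E\varphi\sum_iN_iy_i^2\le K\mathbb E\varphi .$$
Now $d_i^2+NN_iy_i^2\ge2\sqrt{NN_i}\ge2N_i$. Summing over $i$ yields
$$\mathbb E\varphi|d|^2\ge(2NK-4K-NK)\mathbb E\varphi=K(n-10)\mathbb E\varphi .$$
Substituting this in (6) proves (5). ∎

### A.3 Proposition 6

**The correction $h_*$.** On each block $J$ of size $k$, apply Theorem 5 with $a=\kappa\ge k^2/(16n)$. On the block, $Q\le k/\lambda_{\min}(\hat R_J)^2$. Its mean squared error thus decreases by at least $k^3\,\mathbb E\lambda_{\min}(\hat R_J)^2/(256n^2)$.

Estimate $R_{ij}$ by averaging over the blocks that contain $i$ and $j$. By convexity, the total loss is at most $K(K-1)/\{k(k-1)\}$ times the average block loss, with equality for $\hat R$. This factor is at least $K^2/k^2$. The normalized gain is therefore at least $c\bar gk/n\ge c\bar g\min(1,K/n)$.

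**The correction $h_P$.** We use a spectrally truncated version of the estimator of Berger (1976). Put $\mu=\tau^2/6$, and let $G=\min(1,\mu\Gamma_P^{-1})$, defined spectrally. By Lemma 8, the eigenvalues of $\Gamma_P$ other than the two largest sum to at least $\tau^2/2=3\mu$. Either the third eigenvalue is at least $\mu$, or all of these eigenvalues are below $\mu$. In both cases,
$$\operatorname{tr}(\Gamma_PG)\ge3\mu,\qquad\|\Gamma_PG\|\le\mu .$$
Hence $f(y)=-\mu Gy/(1+|y|^2)$ satisfies
$$|f(y)|^2+2\operatorname{tr}\{\Gamma_PDf(y)\}\le-\mu^2/(1+|y|^2).\tag{8}$$

At a point $\theta+v$, the function $f$ and the operator norms of its first two derivatives are bounded by $C/(1+|\theta+v|)\le C(1+|v|)/\langle\theta\rangle$. Put $L'=L-\Xi_1/\sqrt n$, which is independent of $\Xi_1$. By Taylor's formula and Lemma 8, each $\approx$ below holds with error at most $C/(\sqrt n\langle\theta\rangle)$:
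$$\begin{aligned}\mathbb E\langle f(Y),\xi\rangle&\approx\mathbb E\langle f(\theta+L),L\rangle=\sqrt n\,\mathbb E\langle f(\theta+L)-f(\theta+L'),\Xi_1\rangle\\&\approx\mathbb E\operatorname{tr}\{\Gamma_RDf(\theta+L')\}\approx\mathbb E\operatorname{tr}\{\Gamma_RDf(Y)\}\approx\mathbb E\operatorname{tr}\{\Gamma_PDf(Y)\}.\end{aligned}$$
For the last step, note that $I-G$ has rank at most $1/\mu$. So $(1+|y|^2)Df(y)$ is $-\mu I$ plus an operator of bounded Hilbert–Schmidt norm. Part 2 of Lemma 8 then applies, together with $\mathbb E(1+|Y|^2)^{-1}\le C\langle\theta\rangle^{-2}$.

Jensen's inequality gives $\mathbb E(1+|Y|^2)^{-1}\ge c\langle\theta\rangle^{-2}$, and the bound on $f$ gives $\|\ell(f(Y))\|_2\le C/\langle\theta\rangle$. Combining these with (8) and (1),
$$\mathbb E\ell(gf(Y))\le\bar g\Big(-\frac c{\langle\theta\rangle^2}+\frac C{\sqrt n\langle\theta\rangle}\Big)\le\bar g\Big(-\frac c{2\langle\theta\rangle^2}+\frac{C'}n\Big).$$
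Since $\mathbb E\ell(h_*)\le-c\bar g/n$, we may take $h_P=\omega gf(Y)+(1-\omega)h_*$ with $\omega=\omega(\tau)>0$ small enough. ∎

### A.4 Proposition 7

It suffices to prove the result for $\eta<1/2$, with $C\eta$ in the conclusion. Let $h$ be the correction of $\delta_0$. Put $\varepsilon'=c\eta/2$, where $c\le1$ is the constant of Proposition 6.

**Step 1: a logarithmic cutoff.** Take $M\ge4$ large and $\alpha\le\sqrt\eta$ small, to be fixed below. Let $H$ be the projection of $h$ on the centered ball of radius $M+|Y|$. Set
$$\chi(y)=\{1-\alpha\log(1+|y|/M)\}_+,\qquad w=(1-\eta)\chi(Y)^2,\qquad h_1=wH .$$
For the analysis only, define the deterministic quantities
$$D=M+|\theta|,\qquad\sigma=\alpha/D,\qquad w_0=(1-\eta)\chi(\theta)^2+\sigma^2\le1 .$$

Suppose first that $|\xi|^2\le D$. Then $M+|Y|\ge D/2\ge|\xi|$. Along any ray from the origin, $\ell$ increases beyond radius $|\xi|$, so $\ell(H)\le\ell(h)$. Also $|\chi(Y)-\chi(\theta)|\le2\sigma|\xi|$ and $(\sigma|\xi|)^4\le\alpha^2\sigma^2$. Using $(x+y)^4\le(1+\eta/2)x^4+C_\eta y^4$, we obtain, for $\alpha$ small in terms of $\eta$,
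$$w^2\le(1-\eta/2)w_0,\qquad|w-w_0|\le C\sigma\sqrt{w_0}\,(1+|\xi|)^2 .$$
Completing the square gives
$$\begin{aligned}\ell(wH)-w_0\ell(H)&=-(w_0-w^2)|H|^2+2(w-w_0)\langle H,\xi\rangle\\&\le\frac{(w-w_0)^2|\xi|^2}{w_0-w^2}\le\frac{C\sigma^2(1+|\xi|)^6}\eta .\end{aligned}$$

If instead $|\xi|^2>D$, then $|H|\le D+|\xi|\le2|\xi|^2$. In this case $\ell(wH)-w_0\ell(h)\le C|\xi|^4\le C|\xi|^{10}/D^3$.

Taking expectations over both cases,
$$\mathbb E\ell(h_1)\le w_0\mathbb E\ell(h)+C\Big(\frac{\alpha^2}\eta+\frac1M\Big)\frac1{D^2}\le w_0\mathbb E\ell(h)+\frac{\varepsilon'}{2\langle\theta\rangle^2},\tag{9}$$
where we now fix $\alpha$ and $M$ so that the last inequality holds.

**Step 2: choice of $A$ and $\varepsilon$.** The correction $h_1$ is bounded by $Me^{1/\alpha}$, and it vanishes unless $|Y|\le Me^{1/\alpha}$. The moment bounds on $\xi$ therefore give $\|\ell(h_1)\|_2\le C_1\langle\theta\rangle^{-3}$, with $C_1$ depending only on $\tau$ and $\eta$.

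Choose $A=C_1/\varepsilon'$ and $\varepsilon=\varepsilon'/\{2(1+A)^2\}$. Use (9) for $|\theta|\le A$ and the bound just obtained for $|\theta|>A$. This gives
$$\mathbb E\ell(h_1)\le\varepsilon'\langle\theta\rangle^{-2}\qquad\text{for every }\Sigma .$$

**Step 3: exact domination.** Let $h_2=(1-\eta)gh_1+\eta h_P$. By convexity, (1) and Proposition 6,
$$\mathbb E\ell(h_2)\le\bar g\langle\theta\rangle^{-2}\big(\varepsilon'+12C_1n^{-1/2}-c\eta\big)<0$$
for every $\Sigma$, once $n\ge n_0(\tau,\eta)$.

At $\Sigma=P$ we have $1-\eta\le w_0\le1$ and $\mathbb E\ell(h)\ge-C$. Thus (2) and (9) give $\mathbb E\ell(h_2)\le\mathbb E\ell(h)+C\eta$, after increasing $n_0$ if necessary. ∎

### A.5 Theorem 1

Consider a sequence with $n\to\infty$ and $P=P_n\in\mathcal P_\tau$. Suppose that $\operatorname{tr}\Gamma_P\to t$, and that for each $j$ the $j$th largest eigenvalue $\gamma_{j,n}$ of $\Gamma_P$ converges to some $\gamma_j$. Eigenvalue lists are padded with zeros. Every sequence has a subsequence of this kind, and $\sum_j\gamma_j\le t\le1$.

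For $q$ with $\gamma_q>0$, let $y\sim\mathcal N(u,\operatorname{diag}(\gamma_1,\dots,\gamma_q))$ and define
$$B_q=\inf\Big\{\mathbb E_0|d(y)|^2:\ \sup_u\mathbb E_u|d(y)-u|^2\le t\Big\},\qquad B_0=0 .$$
We claim that
$$V_n(P)\longrightarrow\sup_qB_q.\tag{10}$$

**Lower bound.** Fix $q$ with $\gamma_q>0$, and let $U_1,\dots,U_q$ be leading orthonormal eigenvectors of $\Gamma_P$. Put $E_j=2\mathcal J_P^*U_j/(K\gamma_{j,n})$. The $E_j$ are orthogonal, with $|E_j|^2=2/\gamma_{j,n}$ and $\mathcal J_PE_j=KU_j$. For fixed $u\in\mathbb R^q$ and large $n$, define
$$\Sigma_u=P^{1/2}\Big(I-n^{-1/2}\sum_ju_jE_j\Big)^{-1}P^{1/2}.$$
The entrywise Taylor expansion of $R(\Sigma_u)$ has remainder $O(1/n)$, uniformly over entries. Hence
$$\sqrt n\{R(\Sigma_u)-P\}/K=\sum_ju_jU_j+o(1),$$
and $\mathcal R(\hat R,\Sigma_u)\to t$ by Lemma 8.

With $z_a=P^{-1/2}x_a$, the log-likelihood ratio of $\Sigma_u$ to $P$ is
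$$\sum_j\Big(u_j\Delta_{n,j}-\frac{u_j^2}{2\gamma_j}\Big)+o(1),\qquad\Delta_{n,j}=\frac1{2\sqrt n}\sum_a(z_a^\top E_jz_a-\operatorname{tr}E_j).$$
The norms $|E_j|$ are bounded, so Lyapunov's theorem gives $\Delta_n\Rightarrow\mathcal N(0,\operatorname{diag}(1/\gamma_j))$ under $P$.

Let $\delta_n$ be any dominating estimators, and put $Z_n=(\sqrt n\langle\delta_n-P,U_j\rangle/K)_{j\le q}$. This vector is tight under $P$. Pass to a subsequence that attains $\liminf\mathcal R(\delta_n,P)$ and along which $(Z_n,\Delta_n)\Rightarrow(Z,\Delta)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $\Sigma_u$ is the law of $(Z,\Delta)$ tilted by $\exp\sum_j\{u_j\Delta_j-u_j^2/(2\gamma_j)\}$. Under this law, $y=(\gamma_j\Delta_j)_j$ is $\mathcal N(u,\operatorname{diag}(\gamma_j))$, and $d(y)=\mathbb E[Z\mid y]$ does not depend on $u$. Fatou's lemma and Jensen's inequality give
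$$\mathbb E_u|d(y)-u|^2\le t\quad\text{for all }u,\qquad\mathbb E_0|d(y)|^2\le\liminf\mathcal R(\delta_n,P).$$
Thus $\liminf V_n(P)\ge B_q$.

**Upper bound.** Fix $\eta>0$, take $A$ and $\varepsilon$ from Proposition 7, and put $e=\min(\varepsilon,\eta)/4$. Let $q$ be the number of $\gamma_j$ exceeding a threshold $e_1>0$, which will be chosen in terms of $A$ and $e$ only.

Choose a rule that is within $e$ of the infimum $B_q$. Project its values on the ball of radius $A$, which cannot increase its risk at any $|u|\le A$, and then mollify it. By dominated convergence, we obtain a continuous $d$ with $|d|\le A$ and
$$\sup_{|u|\le A}\mathbb E_u|d(y)-u|^2\le t+e,\qquad\mathbb E_0|d(y)|^2\le B_q+2e .$$

Split $Y=(Y',Y'')$ and $\theta=(\theta',\theta'')$ along the $q$ leading eigenvectors of $\Gamma_P$ and their orthogonal complement. Put $t''=t-\sum_{j\le q}\gamma_j$. Let $\psi$ equal one below $t''$ and zero above $t''+e$, and be linear in between. Define $\delta_0=P+K\hat\theta/\sqrt n$, where
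$$\hat\theta=\{1-\psi(|Y''|^2)\}\,Y+\psi(|Y''|^2)\,(d(Y'),0).$$
The rule sets the low-variance coordinates to zero when they look like pure noise, and spends the saving on the leading coordinates.

Take any sequence of parameters with $|\theta|\le A$, and a subsequence along which $\theta'\to u$ and $|\theta''|^2\to v$. By Lemma 8 and Lyapunov's theorem, $Y'\Rightarrow\mathcal N(u,\operatorname{diag}(\gamma_j))$. The covariance $\Gamma''$ of the component $L''$ has trace tending to $t''$, and operator norm at most $e_1+o(1)$. Expanding the iid sum gives $\operatorname{Var}|L''|^2\le2|\Gamma''|^2+C/n$, where $|\Gamma''|^2\le\|\Gamma''\|\operatorname{tr}\Gamma''$. Therefore
$$\limsup\big\||Y''|^2-t''-v\big\|_2\le C(1+A)\sqrt{e_1}.$$
Replacing $\psi(|Y''|^2)$ by the constant $\psi_*=\psi(t''+v)$ thus changes the limiting risk by at most $C(1+A)^3\sqrt{e_1}/e$. Choose $e_1$ so that this is at most $e$. Convexity then gives
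$$\limsup\mathbb E|\hat\theta-\theta|^2\le(1-\psi_*)t+\psi_*\{\mathbb E_u|d(y)-u|^2+v\}+e .$$
Since $\psi_*>0$ forces $v\le e$, the right side is at most $t+3e$. At $\theta=0$ we have $\psi_*=1$, and it is at most $B_q+3e$.

Also $\mathcal R(\hat R,\Sigma)\to t$ uniformly on $|\theta|\le A$. So Proposition 7 applies for large $n$. It gives strictly dominating functions of $\hat R$ whose risk at $P$ has upper limit at most $B_q+2\eta$. This proves (10).

**Uniformity.** We have $B_q\le B_{q+1}$: set $u_{q+1}=0$, keep the first $q$ coordinates of a rule, and average over $y_{q+1}$. For a constant sequence $P$, (10) therefore says that $V_n(P)\to B(\Gamma_P)$.

Given a sequence $P_n$ as above, we can thus choose $n'\ge n$ so large that $V_{n'}(P_n)-B(\Gamma_{P_n})\to0$. By (10), $V_n(P_n)$ and $V_{n'}(P_n)$ have the same limit. Hence $V_n(P_n)-B(\Gamma_{P_n})\to0$. Every sequence has a subsequence to which this applies, which proves the theorem. ∎

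### A.6 Corollaries 2 and 3

By Lemma 8, $\mathcal R(\hat R,P)$ stays between two positive constants for large $n$. Part 1 of Corollary 2 follows from Proposition 6 at $\theta=0$, where $\bar g\to1$.

For part 2, pass to a subsequence as in (10). By Lemma 8, $\gamma_1=0$ if and only if $\|P\|/K\to0$. In that case the limit in (10) is zero.

If $\gamma_1>0$, we use the two-point argument of Brown and Low (1996). A rule with risk at most $t$ at $u=2\sqrt t$ satisfies
$$t\le(\mathbb E_ud)^2\le e^{u^2/\gamma_1}\,\mathbb E_0d^2 ,$$
by Cauchy–Schwarz. Hence $B_1\ge te^{-4t/\gamma_1}>0$.

For Corollary 3, we have $t=(1-\rho^2)^2$. For disjoint pairs of indices, $K^2\operatorname{Cov}(\Xi_{ij},\Xi_{i'j'})=2\rho^2(1-\rho)^2$. The remaining $O(K^3)$ entries contribute $O(K^{-1/2})$ to $\Gamma_P$ in Hilbert–Schmidt norm. Thus $\gamma_1=2\rho^2(1-\rho)^2$, $\gamma_2=0$ and $t/\gamma_1=s$.

By scaling, $B_1/t=b(s)/s$, and the lower bound was proved above. For the upper bound, soft thresholding at $x=\sqrt{s-1}$ has maximum risk $1+x^2=s$. With $\phi$ the standard normal density, its risk at zero is $2\int_0^\infty v^2\phi(x+v)\,dv\le4\phi(x)/x^3$. ∎

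### A.7 Theorem 4

It again suffices to obtain $C\eta$ in the conclusion. Let $\beta\le\eta/2$ be small and put $m=\lceil\beta n\rceil$. Let $\hat R_1$ and $\hat R_2$ be the sample correlation matrices of the first $n-m$ and the last $m$ observations. All $o(1)$ terms below are uniform in $K$, $\Sigma$ and $\delta_0$.

**Step 1: approximate domination by hold-out aggregation.** If $|\hat R_1|\le2\beta K$ and $\delta_0\neq\hat R_1$, let $\delta_1$ be the projection of $\hat R_2$ on the line through $\hat R_1$ and $\delta_0$. Otherwise let $\delta_1=\hat R_1$. In the first case, with $U$ the unit direction of the line, Pythagoras' theorem gives
$$|\delta_1-R|^2\le\min\{|\hat R_1-R|^2,|\delta_0-R|^2\}+\langle U,\hat R_2-R\rangle^2 .$$
Conditionally on the first sample, Lemma 8 bounds the normalized expectation of the last term by $C\beta^{-1}(|R|^2/K^2+1/m)$. On the event considered, $|R|\le2\beta K+|\hat R_1-R|$. This term therefore contributes at most $C\beta+o(1)$ to the risk.

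Lemma 8 also gives $\mathcal R(\hat R_1,\Sigma)\le\mathcal R(\hat R,\Sigma)+C\beta+o(1)$. Hence the correction $h$ of $\delta_1$ satisfies
$$\mathbb E\ell(h)\le C\beta+o(1)\qquad\text{for every }\Sigma .$$

If $\|R\|\le\beta^2K$, then $|R|\le\beta K$. The event $|\hat R_1|>2\beta K$ then has probability $o(1)$, and it contributes $o(1)$ to the risk by Cauchy–Schwarz. So
$$\mathcal R(\delta_1,\Sigma)\le\mathcal R(\delta_0,\Sigma)+C\beta+o(1).\tag{11}$$

**Step 2: exact domination.** Let $H$ be the projection of $h$ on the ball of radius $n^{1/8}$. As in Appendix A.4,
$$\ell(H)\le\ell(h)+4|\xi|^2\mathbf 1\{|\xi|>n^{1/8}\}.$$
Thus $\mathbb E\ell(H)\le\mathbb E\ell(h)+o(1)$, while $\|\ell(H)\|_2\le Cn^{1/4}$.

Let $\delta$ have correction $(1-\eta)gH+\eta h_*$. By (1), Proposition 6 and $K\ge\eta n$,
$$\mathcal R(\delta,\Sigma)-\mathcal R(\hat R,\Sigma)\le\bar g\{C\beta+o(1)-c\eta^2\}.$$
This is negative for every $\Sigma$ once $\beta$ is a small enough multiple of $\eta^2$ and $n$ is large. When $\tau I\preceq R\preceq\beta^2KI$, inequalities (2) and (11) give $\mathcal R(\delta,\Sigma)\le\mathcal R(\delta_0,\Sigma)+C\eta$. ∎
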